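# On the limits of parameter control in APA with correlated inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The affine projection algorithm (APA) is tuned by varying its step size and regularization over time. Jalali, Nuzman and Sun showed that one such rule, oracle-aided ML-APA, asymptotically matches offline least squares for independent white Gaussian regressors. We study how far such optimality extends to a tapped delay line of length $L$, driven by a stationary Gaussian signal with a positive Lipschitz spectrum $S$. The noise is white and Gaussian with variance $\sigma_z^2$, and the echo path has a Gaussian prior. Time, and then $L$, tend to infinity with the projection order $P$ fixed. We allow an arbitrary $P\times P$ gain matrix at every step. It may depend on the entire input, and on $o(L)$ bits per doubling of time from an oracle that knows the path and the noise. We prove that the smallest expected cumulative misalignment up to time $n$ is asymptotic to $\Gamma_P\sigma_z^2L\log n$, where
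$$
\Gamma_P=\min_H\frac1{2\pi}\int_{-\pi}^{\pi}\frac{H^2S}{2HS-1}\,d\omega
$$
and $H$ ranges over the cosine polynomials of degree below $P$ with $2HS>1$. Within this class, least squares can therefore be matched if and only if the input is autoregressive of order at most $P-1$. We compute the loss exactly for two-tap moving-average inputs, where it is unbounded. We also show that its worst case over spectra of a given dynamic range does not improve with $P$.

## I. Introduction

APA [1] is a standard algorithm for acoustic echo cancellation. It corrects a single coefficient vector using the latest $P$ regressors, and its accuracy depends on how the size of the correction is controlled.

Jalali, Nuzman and Sun [2] derived a control rule, ML-APA, from a maximum-likelihood argument. In their analysis an oracle supplies the misalignment to noise ratio (MNR), and the regressors are independent, white and Gaussian. They proved that the misalignment then decays as $1/t$, with a constant that approaches that of ordinary least squares (OLS) for long filters.

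The reason for choosing $P>1$, however, is that real inputs are correlated, and [2] leaves this case open. In its experiments, ML-APA appears to catch up with OLS for a first-order autoregressive (AR) input, but not for speech. This raises the question of whether a better control rule could always close the gap. We show that, for a broad class of controllers, the projection order itself imposes a limit, and we determine that limit exactly.

### A. Problem statement

Let $(x_t)_{t\in\mathbb Z}$ be a zero-mean stationary Gaussian process whose spectral density $S$ is strictly positive and Lipschitz. Let $\mathbf x_t=[x_t,\dots,x_{t-L+1}]^\top$ and
$$
y_t=\mathbf x_t^\top\mathbf w^*+z_t .
$$
The $z_t$ are i.i.d. $\mathcal N(0,\sigma_z^2)$ and $\mathbf w^*\sim\mathcal N(\mathbf 0,\sigma_w^2I_L)$, with $\sigma_z,\sigma_w>0$. The input, the noise and $\mathbf w^*$ are independent. These assumptions hold throughout. Successive regressors overlap, and we do not treat them as independent.

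Write $X_t=[\mathbf x_t,\dots,\mathbf x_{t-P+1}]$ and $\mathbf y_t=[y_t,\dots,y_{t-P+1}]^\top$. A *schedule* is any sequence $\mathbf M=(M_t)_{t\ge P}$ of real $P\times P$ matrices. It defines the filter
$$
\mathbf w_{t+1}=\mathbf w_t+X_tM_t(\mathbf y_t-X_t^\top\mathbf w_t),\qquad \mathbf w_1=\dots=\mathbf w_P=\mathbf 0. \tag{1}
$$
Regularized APA is the case $M_t=\mu_t(\delta_tI+X_t^\top X_t)^{-1}$. Block updates are obtained by setting $M_t=0$ between blocks. We assume no symmetry, positivity, boundedness or slow variation of $M_t$.

We measure performance by the cumulative misalignment
$$
Q_n(\mathbf M)=\sigma_z^{-2}\sum_{t\le n}\|\mathbf w_t-\mathbf w^*\|^2 .
$$
A misalignment asymptotic to $C\sigma_z^2L/t$ gives $Q_n\sim CL\log n$. A lower bound on $Q_n$ therefore also bounds $C$.

Let $\mathrm E_x$ denote expectation conditional on the whole input. For $\rho\ge0$, define
$$
R_{L,n}(\rho)=\frac1{L\log n}\ \inf_{|\mathcal M|\le n^{\rho L}}\mathrm E_x\Big[\min_{\mathbf M\in\mathcal M}Q_n(\mathbf M)\Big]. \tag{2}
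$$
Here a designer who sees the entire input prepares a list $\mathcal M$ of schedules. An oracle that knows $\mathbf w^*$ and all the noise then selects one. The selection carries $\rho L$ bits per doubling of time, and we call $\rho$ the *rate* of the controller. Rate zero already includes every input-dependent rule.

Some limit on the rate is needed. If $M_t$ could depend freely on the noise, then $M_t$ times a nonzero residual would be an arbitrary vector, and the oracle could remove the noise altogether.

### B. Related work and our contributions

Many rules choose $\mu_t$ or $\delta_t$ to reduce the misalignment greedily [3]–[5]. Mean-square analyses such as [6], [7] treat given algorithms under simplifying approximations. The link between APA and the decorrelation of AR inputs is well known [8]. So is the use of an AR input model to prewhiten the data or to approximate a Newton step [9], [10].

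In stochastic approximation, the variance formula $h^2s/(2hs-1)$ for a gain $h/t$ is classical, as is the efficiency of the Newton gain [11], [12]. Moustakides [13] proved a related optimality property of LMS-Newton for small constant gains. A Newton step, however, generally leaves the column space of $X_t$.

The closest lower bound that we know is due to Ge, Kakade, Kidambi and Netrapalli [14]. On suitable problems with independent regressors, they show that every predetermined scalar step-size sequence is far from optimal infinitely often. Exact constants for particular scalar schedules, again with independent regressors, appear in [15].

Our main contribution is a lower bound with the exact constant for every admissible spectrum and every order (Theorem 2). It holds on the delay line, for arbitrary input-dependent matrix gains, and with an oracle of vanishing rate. The matching upper bound (Theorem 1) adapts the classical calculation. We then identify the inputs for which OLS can be matched, and compute the loss in examples.

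### C. Notation

We write $\langle\phi\rangle=\frac1{2\pi}\int_{-\pi}^\pi\phi\,d\omega$, so that $\mathrm E[x_{t+j}x_t]=\langle Se^{ij\omega}\rangle$. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\mathbf a\|_D^2=\mathbf a^\top D\mathbf a$. The standard basis of $\mathbb R^P$ is $\mathbf 1_0,\dots,\mathbf 1_{P-1}$.

For $0\le\ell<L$, put $\omega_\ell=2\pi\ell/L$, $\phi_\ell=\phi(\omega_\ell)$ and $\mathbf u_\ell=L^{-1/2}(e^{-ij\omega_\ell})_{j=0}^{L-1}$. The Toeplitz and circulant matrices of $\phi$ are
$$
T_L(\phi)_{jk}=\langle\phi e^{-i(j-k)\omega}\rangle,\qquad C_L(\phi)=\sum_\ell\phi_\ell\mathbf u_\ell\mathbf u_\ell^* .
$$

### D. Organization of this paper

Section II analyzes gains that decay as $1/t$. Section III states the lower bound and its consequences, and Section IV gives examples. Section V proves the two main theorems, and Section VI concludes. The Appendix treats the extremal problem that defines $\Gamma_P$.

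## II. Statistical behavior of APA with decaying gain

To a symmetric $P\times P$ matrix $M$, associate its *symbol*
$$
H(\omega)=\sum_{a,b}M_{ab}\cos((a-b)\omega).
$$
Every cosine polynomial of degree below $P$ is a symbol. Let $\mathcal H_P$ be the set of symbols with $2HS>1$ everywhere, and define
$$
F(H)=\Big\langle\frac{H^2S}{2HS-1}\Big\rangle,\qquad \Gamma_P=\inf_{H\in\mathcal H_P}F(H),\qquad \Gamma_\infty=\langle1/S\rangle .
$$

**Theorem 1.** *Suppose that the schedule depends only on the input and that $tM_t\to M$ almost surely, where $M$ is a fixed symmetric matrix with symbol $H\in\mathcal H_P$. Then, almost surely,*
$$
\lim_{t\to\infty}\frac{t\,\mathrm E_x\|\mathbf w_t-\mathbf w^*\|^2}{\sigma_z^2L}=\frac1L\operatorname{tr}\big[(2T_L(HS)-I)^{-1}T_L(H^2S)\big].
$$
*The right side tends to $F(H)$ as $L\to\infty$.*

For OLS, the corresponding limit is $L^{-1}\operatorname{tr}T_L(S)^{-1}$, which tends to $\Gamma_\infty$.

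The symbol acts as a frequency-dependent step size. It must exceed $1/(2S)$ where the input is weak, and its limited degree prevents it from falling quickly where the input is strong. The next lemma describes the best compromise.

**Lemma 1.** *The functional $F$ has a unique minimizer in $\mathcal H_P$. A symbol $H\in\mathcal H_P$ is the minimizer if and only if $\gamma=HS/(2HS-1)$ satisfies*
$$
\langle\gamma(1-\gamma)\cos j\omega\rangle=0,\qquad 0\le j<P. \tag{3}
$$
*In that case $\Gamma_P=\langle\gamma^2/S\rangle$. Moreover, every bounded measurable $\gamma$ satisfying (3) has $\langle\gamma^2/S\rangle\le\Gamma_P$.*

Outside the Appendix, $\gamma$ denotes the function associated with the minimizer. It is even, continuous and greater than $1/2$. We set
$$
q=\gamma^2/S,\qquad q_*=\max q,\qquad\gamma_*=\max\gamma .
$$

## III. A lower bound for parameter control

Theorem 1 concerns very regular schedules. A general schedule could alternate between large and small gains, respond to individual input samples, or use one update to undo another. Our main theorem shows that none of this improves the constant for long filters.

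**Theorem 2.** *Fix $S$, $P$, $\rho\ge0$ and $\eta>0$. For every sufficiently large $L$, almost surely,*
$$
\liminf_{n\to\infty}R_{L,n}(\rho)\ \ge\ \Big(\sqrt{\Gamma_P}-\sqrt{2q_*\rho}\Big)_+^2-\eta .
$$

Theorem 1 supplies the matching upper bound. Since $R_{L,n}$ is nonincreasing in $\rho$, every sequence of rates $\rho_L\to0$ satisfies, almost surely,
$$
\lim_{L\to\infty}\liminf_{n\to\infty}R_{L,n}(\rho_L)=\lim_{L\to\infty}\limsup_{n\to\infty}R_{L,n}(\rho_L)=\Gamma_P. \tag{4}
$$
Given $S$, the optimum is attained by a deterministic schedule $M/t$. Improving on it by a fixed factor requires order $L$ bits per doubling of time.

### A. Application to ML-APA

ML-APA uses the gain $(c_t^{-1}I+X_t^\top X_t)^{-1}$ once per block, where $c_t$ is the MNR. Its incremental version, IML-APA, uses $(c_t^{-1}I+X_t^\top X_t)^{-1}\mathbf 1_0\mathbf 1_0^\top$ at every sample. The lower bound $\Gamma_P$ applies to both in the following cases.

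1. The value $c_t$ is any function of the input. One example is the exact conditional MNR, $\mathrm E_x\|\mathbf w_t-\mathbf w^*\|^2/(L\sigma_z^2)$.
2. The value $c_t$ may also use a $b$-bit report, sent whenever $t$ has grown by a factor $1+\epsilon$. The report can describe the realized MNR, an estimate of it, or anything else. For fixed $b$ and $\epsilon$, the rate is $O(1/L)$.

An oracle that reports the realized MNR as an exact real number at every update, as in [2], is not of finite rate. Theorem 2 makes no claim about that version.

### B. Asymptotic optimality

**Corollary 1.** *The optimum in (4) equals the OLS constant $\Gamma_\infty$ if and only if the input is AR of order at most $P-1$. In that case it is attained with no oracle and no knowledge of $S$.*

*Proof.* We have
$$
F(H)-\Gamma_\infty=\Big\langle\frac{(HS-1)^2}{S(2HS-1)}\Big\rangle .
$$
The minimum of $F$ is attained, so $\Gamma_P=\Gamma_\infty$ exactly when $1/S$ is a cosine polynomial of degree below $P$. By the Fejér–Riesz theorem, this is the AR condition.

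Suppose that the innovation is $\sum_{j<P}\alpha_jx_{t-j}$, with $\alpha_0=1$ and variance $\sigma^2$. Let $\hat R_t$ be the average of the outer products of $[x_s,\dots,x_{s-P+1}]^\top$ over $1\le s\le t$. Put
$$
\mathbf a_t=\hat R_t^{-1}\mathbf 1_0,\qquad M_t=\frac{\mathbf a_t\mathbf a_t^\top}{t\,\mathbf 1_0^\top\mathbf a_t},
$$
with $M_t=0$ if $\hat R_t$ is singular. Ergodicity and the Yule–Walker equations give $tM_t\to\boldsymbol\alpha\boldsymbol\alpha^\top/\sigma^2$. This matrix has symbol $1/S$, so Theorem 1 applies. ∎

The schedule in this proof is LMS with a prewhitened regressor and error, in the spirit of [9].

For comparison, suppose that IML-APA is run with an input-dependent $c_t$ satisfying $tc_t\to h>1/(2\min S)$. Then $tM_t\to h\mathbf 1_0\mathbf 1_0^\top$, whose symbol is constant. By Theorem 1, its limiting constant is at least $\Gamma_1$, whatever the value of $P$.

## IV. Examples

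A first-order AR input is a mild test. If $1/S=a-b\cos\omega$ with $|b|<a$, the constant symbol $H=3a/2$ gives
$$
\frac{\Gamma_1}{\Gamma_\infty}\le\frac{9a}{4\sqrt{4a^2-b^2}}\le\frac{3\sqrt3}4 .
$$
Thus a scalar step size comes within $1.14$ dB of OLS, however strong the correlation. Spectral notches behave differently.

**Theorem 3.** *Fix $P\ge1$.*

*(i) Let $S=|1-re^{i\omega}|^2$ with $0<r<1$, and put $\theta=(1+r^P)/(1-r^P)$. Then*
$$
\frac{\Gamma_P}{\Gamma_\infty}=\min_{u>\theta}\frac u4\left(1+\frac1{\sqrt{(u/\theta-1)(u\theta-1)}}\right)>\frac\theta4 .
$$
*As $r\to1$, this ratio is asymptotic to $1/(2P(1-r))$.*

*(ii) For $\chi\ge1$, the supremum of $\Gamma_P/\Gamma_\infty$ over positive Lipschitz spectra with $\max S/\min S\le\chi$ equals $(\chi+1)^2/(4\chi)$.*

For instance, take white noise passed through $1-0.99z^{-1}$, with $P=8$. In the limit (4), every controller of vanishing rate loses a factor of more than $6.2$, or $7.9$ dB, relative to OLS.

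The value in (ii) is the Kantorovich constant. It does not depend on $P$, so in this worst case no fixed order does better than order one.

## V. Proof of the main results

By scaling, take $\sigma_z=1$. Write $\mathbf e_t=\mathbf w_t-\mathbf w^*$. For a fixed input and schedule, $\mathbf e_t$ is linear in $\mathbf w^*$ and the noise. Let $\mathbf p_{t,s}$ be the coefficient of $z_s$ in $\mathbf e_t$.

A stationary Gaussian process with a spectral density is ergodic. Also,
$$
\mathrm E[\mathbf x_{t+b}\mathbf x_{t+a}^\top]=T_L(Se^{i(b-a)\omega}). \tag{5}
$$
We use the following standard facts [16]. For continuous $\phi$,
$$
\|T_L(\phi)\|\le\max|\phi|,\qquad\|T_L(\phi)-C_L(\phi)\|_F=o(\sqrt L), \tag{6}
$$
and $T_L(\phi)\succeq(\min\phi)I$ when $\phi$ is real. The second fact in (6) holds for trigonometric polynomials because only boundedly many entries differ. It extends to continuous $\phi$ by uniform approximation.

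### A. Proof of Theorem 1

Put $A=T_L(HS)$ and $A_t=tX_tM_tX_t^\top$, and let
$$
\Phi(t,s)=\Big(I-\frac{A_{t-1}}{t-1}\Big)\cdots\Big(I-\frac{A_s}s\Big).
$$
Constants in this proof may depend on $L$ and on the input.

By (5) and ergodicity, the time averages of $A_t$ converge to $A$, and those of $\|A_t\|$ converge. Partial summation gives, uniformly for $s\le t\le2s$ as $s\to\infty$,
$$
\sum_{j=s}^{t-1}\frac{A_j}j=A\log\frac ts+o(1),\qquad\sum_{j=s}^{t-1}\frac{\|A_j\|}j\le C\log\frac ts+o(1).
$$
When $t/s\le1+\epsilon$, expanding the product gives $\Phi(t,s)=(s/t)^A+O(\epsilon^2)+o(1)$. Multiplying $O(1/\epsilon)$ such factors and letting $\epsilon\to0$, we obtain
$$
\Phi(t,s)=(s/t)^A+o(1)\quad\text{uniformly for bounded }t/s\ge1 . \tag{7}
$$
Fix $\alpha$ with $1/2<\alpha<\min HS$. By (7), $\|\Phi(2s,s)\|\le2^{-\alpha}$ for large $s$. Hence $\|\Phi(t,s)\|\le C(s/t)^\alpha$ for all $t\ge s\ge P$.

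Now
$$
\mathrm E_x\|\mathbf e_t\|^2=\sigma_w^2\|\Phi(t,P)\|_F^2+\sum_{s<t}\|\mathbf p_{t,s}\|^2,
$$
and the first term is $o(1/t)$. In the second,
$$
\mathbf p_{t,s}=\sum_b\Phi(t,s+b+1)X_{s+b}M_{s+b}\mathbf 1_b,
$$
where the sum is over $0\le b<P$ with $P\le s+b<t$.

Let $\zeta_s=\sum_{b<P}\|X_{s+b}\|$. Then $\|\mathbf p_{t,s}\|\le C(s/t)^\alpha\zeta_s/s$, and the time averages of $\zeta_s^2$ converge. The indices $s\le\epsilon t$ and $s>t-P$ therefore contribute $O(\epsilon^{2\alpha-1})+o(1)$ to $t\sum_s\|\mathbf p_{t,s}\|^2$.

For the remaining indices, (7) gives
$$
s\,\mathbf p_{t,s}=(s/t)^A\tilde{\mathbf x}_s+o(\zeta_s),\qquad\tilde{\mathbf x}_s=\sum_{a,b}M_{ab}\mathbf x_{s+b-a}.
$$
The process $\tilde{\mathbf x}_s$ is ergodic with covariance $T_L(H^2S)$. Letting $t\to\infty$ and then $\epsilon\to0$,
$$
t\,\mathrm E_x\|\mathbf e_t\|^2\to\int_0^1\operatorname{tr}\big[u^{2A-2I}T_L(H^2S)\big]du=\operatorname{tr}\big[(2A-I)^{-1}T_L(H^2S)\big].
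$$
Finally, $2HS-1$ is bounded away from zero. By (6), replacing the Toeplitz matrices by circulants changes this trace by $o(L)$. After division by $L$, what remains is a Riemann sum for $F(H)$. ∎

### B. Lemmas for the lower bound

The proof of Theorem 2 has three parts. We first reduce (1) to a recursion that uses each noise sample once. We then track the precision matrix of that recursion. Finally, we construct a potential from $\gamma$ whose growth is controlled by (3), whatever the gain.

Let $Y_t$ be the matrix with columns $\mathbf x_{t+a}$, $|a|<P$. Let $\mathcal V_t$ be its column space, and let $\Pi_t$ be the orthogonal projection onto $\mathcal V_t^\perp$. The auxiliary vector in the next lemma is similar in spirit to the one used in fast APA [17].

**Lemma 2.** *Fix the input and a finite horizon. For a dense set of schedules, called regular, there are vectors $\mathbf k_t\in\mathcal V_t$ with $\mathbf x_t^\top\mathbf k_t\ne1$, depending only on the input and the schedule, such that the recursion*
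$$
\bar{\mathbf e}_1=-\mathbf w^*,\qquad\bar{\mathbf e}_{t+1}=\bar{\mathbf e}_t+\mathbf k_t(z_t-\mathbf x_t^\top\bar{\mathbf e}_t)
$$
*satisfies $\mathbf e_{t+P-1}-\bar{\mathbf e}_t\in\mathcal V_t$ up to that horizon.*

*Proof.* For $t\ge P$ and $t-P<s\le t$, we have $\mathbf p_{t,t}=\mathbf 0$ and
$$
\mathbf p_{t+1,s}=(I-X_tM_tX_t^\top)\mathbf p_{t,s}+X_tM_t\mathbf 1_{t-s}. \tag{8}
$$
Thus $\mathbf p_{t+1,s}$ is polynomial in the gains and lies in $\operatorname{span}(\mathbf x_{s-P+1},\dots,\mathbf x_t)$.

We prove by induction on $b$ that, with $t=b+P-1$,
$$
\mathbf e_t=\bar{\mathbf e}_b+\sum_{s=b}^{t-1}\mathbf p_{t,s}(z_s-\mathbf x_s^\top\bar{\mathbf e}_b). \tag{9}
$$
The sum in (9) lies in $\mathcal V_b$, as required. For $b=1$, all its coefficients vanish and (9) holds.

Substituting (9) into (1) and using (8) gives
$$
\mathbf e_{t+1}=\bar{\mathbf e}_b+\sum_{s=b}^{t}\mathbf p_{t+1,s}(z_s-\mathbf x_s^\top\bar{\mathbf e}_b). \tag{10}
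$$
Set $U=\sum_{s=b+1}^t\mathbf p_{t+1,s}\mathbf x_s^\top$ and $\mathbf k_b=(I-U)^{-1}\mathbf p_{t+1,b}$. Then $\mathbf k_b=\mathbf p_{t+1,b}+U\mathbf k_b\in\mathcal V_b$. Replacing $\mathbf p_{t+1,b}$ by $\mathbf k_b-U\mathbf k_b$ in (10) yields (9) for $b+1$.

This step needs $\det(I-U)\ne0$. By the matrix determinant lemma, the condition $\mathbf x_b^\top\mathbf k_b\ne1$ is then equivalent to $\det(I-U-\mathbf p_{t+1,b}\mathbf x_b^\top)\ne0$. Both determinants are polynomials in the gains and equal one at the zero schedule. Finitely many such conditions hold simultaneously on a dense set. ∎

To handle the oracle, we bound an exponential moment of $Q_n$. The calculation is of the kind used in risk-sensitive control [18].

Fix $\lambda>0$ and a regular schedule. Put $\mathbf h_t=\mathbf k_t/(1-\mathbf x_t^\top\mathbf k_t)\in\mathcal V_t$. Define $J_1=\sigma_w^{-2}I+\lambda\Pi_1$ and
$$
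J_{t+1}=J_t+\mathbf x_t\mathbf x_t^\top-\Delta_t+\lambda\Pi_{t+1},\qquad
\Delta_t=\frac{(J_t\mathbf h_t-\mathbf x_t)(J_t\mathbf h_t-\mathbf x_t)^\top}{1+\mathbf h_t^\top J_t\mathbf h_t}. \tag{11}
$$
The matrix $\Delta_t$ measures the information lost by moving along $\mathbf h_t$ instead of $J_t^{-1}\mathbf x_t$.

**Lemma 3.** *The matrices $J_t$ are positive definite, and*
$$
\mathrm E_x\exp\Big(-\frac\lambda2Q_{n+P-1}\Big)\le\exp\Big(-\frac\lambda2\sum_{t\le n}\operatorname{tr}(J_t^{-1}\Pi_t)\Big).
$$

*Proof.* Let $\mathsf P_t$ be the law of $(\mathbf w^*,z)$ reweighted by $\exp(-\frac\lambda2\sum_{s\le t}\|\Pi_s\bar{\mathbf e}_s\|^2)$. Let $Z_t$ be its normalizing constant, with $Z_0=1$. By Lemma 2, $\|\mathbf e_{s+P-1}\|\ge\|\Pi_s\bar{\mathbf e}_s\|$, so the left side of the claimed inequality is at most $Z_n$.

We show that $\bar{\mathbf e}_t\sim\mathcal N(\mathbf 0,J_t^{-1})$ under $\mathsf P_t$. This holds for $t=1$. Under $\mathsf P_t$, the sample $z_t$ is still standard normal and independent of $\bar{\mathbf e}_t$.

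Change variables to $\mathbf a=\bar{\mathbf e}_{t+1}$ and $\xi=z_t-\mathbf x_t^\top\mathbf a$. The inverse map is $\bar{\mathbf e}_t=\mathbf a-\xi\mathbf h_t$, $z_t=\mathbf x_t^\top\mathbf a+\xi$. The density of $(\mathbf a,\xi)$ is therefore proportional to
$$
\exp\Big(-\tfrac12\|\mathbf a-\xi\mathbf h_t\|_{J_t}^2-\tfrac12(\mathbf x_t^\top\mathbf a+\xi)^2\Big).
$$
Integrating out $\xi$ leaves the positive definite precision matrix $J_t+\mathbf x_t\mathbf x_t^\top-\Delta_t$. The next reweighting adds $\lambda\Pi_{t+1}$, which completes the induction.

The Gaussian integral for each reweighting gives
$$
\frac{Z_t}{Z_{t-1}}=\det(I-\lambda J_t^{-1}\Pi_t)^{1/2}\le\exp\Big(-\frac\lambda2\operatorname{tr}(J_t^{-1}\Pi_t)\Big).
$$
Multiplying over $t$ proves the lemma. ∎

Since $J_t$ may depend on the entire input, we cannot condition on it and then average over $Y_t$. The next lemma replaces that step. For a real $L\times L$ matrix $W$, define
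$$
\Lambda(W)_{ab}=\frac1L\sum_\ell S_\ell e^{i(b-a)\omega_\ell}\mathbf u_\ell^*W\mathbf u_\ell\quad(|a|,|b|<P),\qquad d_t(W)=\Big\|\frac1LY_t^\top WY_t-\Lambda(W)\Big\|_F .
$$
The matrix $\Lambda(W)$ is real, because the terms with indices $\ell$ and $-\ell$ modulo $L$ are conjugate.

**Lemma 4.** *There are numbers $\epsilon_L\to0$ such that, for each $L$, almost every input has the following property. For any fixed $t_0$ and $V$, as $n\to\infty$,*
$$
\sum_{t=t_0}^n\frac{d_t(W_t)^2}{t+1}\le(\epsilon_L+o(1))\log n,
$$
*uniformly over all sequences with $\|W_t\|\le1$ and $\sum_{t=t_0}^{n-1}\|W_{t+1}-W_t\|\le V\log n$.*

*Proof.* First fix $W$ with $\|W\|\le1$. By (5) and (6), the mean of $L^{-1}\mathbf x_{t+a}^\top W\mathbf x_{t+b}$ differs from $\Lambda(W)_{ab}$ by $o(1)$ as $L\to\infty$, uniformly in $W$. By the Gaussian fourth-moment formula, its variance is at most $2(\max S)^2/L$. Hence
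$$
\epsilon_L:=\sup_{\|W\|\le1}\mathrm E\,d_t(W)^2\to0 .
$$

Now fix $L$. The maps $W\mapsto d_t(W)^2$ form a stationary ergodic sequence of integrable quadratic forms on a finite-dimensional space. Let $\Omega$ be their mean, and put $\Xi_t=\sum_{s=1}^t(d_s^2-\Omega)$. Almost surely, $\|\Xi_t\|=o(t)$.

The mean contributes at most $\epsilon_L\log n+O(1)$ to the sum. By summation by parts, the remainder is
$$
\sum_{t=t_0}^n\frac{(\Xi_t-\Xi_{t-1})(W_t)}{t+1}\le O(1)+C_L\sum_{t=t_0}^{n-1}\frac{\|\Xi_t\|}t\Big(\frac1t+\|W_{t+1}-W_t\|\Big).
$$
Split the last sum at a fixed $t_1$. The early terms are bounded uniformly. The later terms total at most $(1+V)\sup_{t\ge t_1}(\|\Xi_t\|/t)\log n$. Since $t_1$ is arbitrary, the remainder is uniformly $o(\log n)$. ∎

We now come to the step that uses (3). Put $\bar\nu=\max S+\lambda+1$, and let $\mathcal J$ be the set of real symmetric matrices with $0\preceq N\preceq\bar\nu I$. For $N\in\mathcal J$ and $\beta>0$, define
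$$
\nu_\ell=\mathbf u_\ell^*N\mathbf u_\ell,\qquad v_\beta(N)=\frac1L\sum_\ell\frac1{\nu_\ell+\beta},\qquad D=\sum_\ell\frac{q_\ell}{\nu_\ell+\beta}\mathbf u_\ell\mathbf u_\ell^* .
$$
Let $B=C_L(1/\gamma-1)$. Both $D$ and $B$ are real symmetric circulants.

Let $d_t[N]^2$ be the sum of $d_t(W)^2$ over the five matrices
$$
W=N,\quad D,\quad NDN,\quad BDN,\quad(I+B)D(I+B). \tag{12}
$$
For fixed $\beta$, these are Lipschitz functions of $N\in\mathcal J$, and their norms are bounded independently of $L$. For $\mathbf g\in\mathcal V_t$, put
$$
G_t(N,\mathbf g)=\frac1L\left(\|\mathbf x_t\|_D^2-\frac{\|N\mathbf g-\mathbf x_t\|_D^2}{1+\mathbf g^\top N\mathbf g/t}\right).
$$

**Lemma 5.** *Given $K\ge1$ and $\eta\in(0,1)$, there are $C$, $L_0$ and $0<\beta\le\min\{\eta,1/(8PK)\}$ with the following property. For all $L\ge L_0$, $t\ge CL$, $N\in\mathcal J$ and $\mathbf g\in\mathcal V_t$,*
$$
G_t(N,\mathbf g)\le\gamma_*^2v_\beta(N)+\eta+Cd_t[N]^2. \tag{13}
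$$
*If also $v_\beta(N)\le K$, then*
$$
G_t(N,\mathbf g)\le v_\beta(N)+\eta+Cd_t[N]^2. \tag{14}
$$

*Proof.* Abbreviate $G=G_t(N,\mathbf g)$, $v=v_\beta(N)$, $d=d_t[N]$ and $\mathbf x=\mathbf x_t$. Since $Sq=\gamma^2$,
$$
G\le\frac{\|\mathbf x\|_D^2}L\le\Lambda(D)_{00}+d\le\gamma_*^2v+d. \tag{15}
$$
Together with $d\le\eta+d^2/\eta$, this proves (13).

Suppose now that $v\le K$. Define
$$
\kappa=\frac1{32PK},\qquad K'=\gamma_*^2K+1,\qquad m_*=4\sqrt{K'/\kappa}.
$$
These constants do not depend on $\beta$. Let $\epsilon\in(0,\kappa]$ be chosen below. If $d>\epsilon$, then (15) gives (14) for large enough $C$. We may thus assume $d\le\epsilon$, so that $\|\mathbf x\|_D^2\le LK'$.

*Step 1: the size of $N\mathbf g$.* Write $\mathbf g=Y_t\mathbf m$ and $\hat m_\ell=\sum_{|a|<P}m_ae^{ia\omega_\ell}$. For $L\ge2P$,
$$
\frac1L\sum_\ell|\hat m_\ell|^2=\|\mathbf m\|^2,\qquad\max_\ell|\hat m_\ell|\le\sqrt{2P}\,\|\mathbf m\|.
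$$
Hence $L^{-1}\sum_\ell|\hat m_\ell|\ge\|\mathbf m\|/\sqrt{2P}$. By Cauchy–Schwarz,
$$
\frac1L\sum_\ell|\hat m_\ell|^2(\nu_\ell+\beta)\ge\frac{\|\mathbf m\|^2}{2PK}.
$$
Keeping only the $\ell$th term of $D$ and using $\gamma>1/2$, we get
$$
S_\ell\,\mathbf u_\ell^*NDN\mathbf u_\ell\ge\frac{\gamma_\ell^2\nu_\ell^2}{\nu_\ell+\beta}\ge\frac{(\nu_\ell+\beta)-2\beta}4 .
$$
Since $\beta\le1/(8PK)$, it follows that $\mathbf m^\top\Lambda(NDN)\mathbf m\ge2\kappa\|\mathbf m\|^2$. Also $\mathbf m^\top\Lambda(N)\mathbf m\le\bar\nu^2\|\mathbf m\|^2$. With $\tau=(\bar\nu^2+1)L/t$, we conclude that
$$
\|N\mathbf g\|_D^2\ge\kappa L\|\mathbf m\|^2,\qquad\mathbf g^\top N\mathbf g/t\le\tau\|\mathbf m\|^2. \tag{16}
$$
Take $C$ large enough that $t\ge CL$ implies $\tau m_*^2K'\le\eta/2$.

*Step 2: large gains.* Suppose that $\|\mathbf m\|\ge m_*$. Since $\|\mathbf x\|_D\le\sqrt{\kappa L}\,m_*/4$, (16) gives
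$$
\frac{\|N\mathbf g-\mathbf x\|_D^2}{1+\mathbf g^\top N\mathbf g/t}\ge\frac{9\kappa L\|\mathbf m\|^2}{16(1+\tau\|\mathbf m\|^2)}\ge\frac{9LK'}{1+\tau m_*^2}\ge LK'.
$$
Thus $G\le0$.

*Step 3: bounded gains.* Suppose that $\|\mathbf m\|<m_*$. Completing a square gives
$$
\|\mathbf x\|_D^2-\|N\mathbf g-\mathbf x\|_D^2\le\|(I+B)\mathbf x\|_D^2-2\mathbf x^\top BDN\mathbf g. \tag{17}
$$
Because $Sq/\gamma^2=1$, the first term on the right is at most $L(v+\epsilon)$.

For the second term,
$$
\Lambda(BDN)_{0b}=\frac1L\sum_\ell\gamma_\ell(1-\gamma_\ell)e^{ib\omega_\ell}\Big(1-\frac\beta{\nu_\ell+\beta}\Big).
$$
By (3) and the evenness of $\gamma$, the part that does not involve $N$ tends to zero as $L\to\infty$. Since $|\gamma(1-\gamma)|\le\gamma_*^2$, the other part has modulus at most $\gamma_*^2\beta K$. For large $L$, therefore,
$$
\frac{|\mathbf x^\top BDN\mathbf g|}L\le m_*\big(\sqrt{2P}\,\gamma_*^2\beta K+2\epsilon\big).
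$$

Finally, $LG$ is a convex combination of the left side of (17) and $\|\mathbf x\|_D^2$, with weight at most $\tau m_*^2$ on the latter. Hence
$$
G\le v+\epsilon+2m_*\big(\sqrt{2P}\,\gamma_*^2\beta K+2\epsilon\big)+\eta/2 .
$$
Choosing $\beta$ and $\epsilon$ small proves (14). ∎

### C. Proof of Theorem 2

Fix $\lambda>0$ and $\eta\in(0,1)$. Lemma 5 is sharp only when $v_\beta(N)\le K$, so we apply it at several scales.

Start with $K_1=1$. For $1\le j\le\lceil1/\eta\rceil$, let $\beta_j$ be given by Lemma 5 for $(K_j,\eta)$, and put $K_{j+1}=\gamma_*^2/\beta_j>K_j$. Let $\beta_*=\min_j\beta_j$. Take $C$ and $L_0$ valid at all these scales. None of these numbers depends on $L$.

Fix $L\ge L_0$ and an input for which Lemma 4 holds and $t^{-1}\sum_{s\le t}\mathbf x_s\mathbf x_s^\top\to T_L(S)$. Consider a schedule that is regular up to time $n+P$. All estimates below are uniform over such schedules.

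*Step 1: slow variation.* Put $N_t=J_t/t$. By (11),
$$
J_t\preceq\sigma_w^{-2}I+\sum_{s<t}\mathbf x_s\mathbf x_s^\top+\lambda tI .
$$
Thus $N_t\in\mathcal J$ for all $t\ge t_0$, where $t_0\ge CL$ does not depend on the schedule. Moreover,
$$
(t+1)(N_{t+1}-N_t)=\mathbf x_t\mathbf x_t^\top+\lambda\Pi_{t+1}-\Delta_t-N_t. \tag{18}
$$
Taking traces and summing gives
$$
\sum_{t=t_0}^n\frac{\operatorname{tr}(\Delta_t+N_t)}{t+1}\le L\bar\nu+\sum_{t=t_0}^n\frac{\|\mathbf x_t\|^2+\lambda L}{t+1}=O(\log n).
$$
The four matrices on the right of (18) are positive semidefinite, so their norms are bounded by their traces. Hence $\sum_{t=t_0}^n\|N_{t+1}-N_t\|=O(\log n)$, however irregular the schedule.

Lemma 4 now applies to the rescaled matrices in (12). At each of the finitely many scales,
$$
C\sum_{t=t_0}^n\frac{d_t[N_t]^2}{t+1}\le(C'\epsilon_L+o(1))\log n, \tag{19}
$$
with $C'$ independent of $L$.

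*Step 2: choice of scale.* Put
$$
v_t=v_{\beta_*}(N_t),\qquad\Sigma=\sum_{t=t_0}^n\frac{v_t}{t+1}.
$$
The intervals $(K_j,K_{j+1}]$ are disjoint. For some $j$, therefore, the set $\mathcal T=\{t:K_j<v_t\le K_{j+1}\}$ contributes at most $\eta\Sigma$ to $\Sigma$. Use $\beta=\beta_j$ from now on, and write $G_t=G_t(N_t,t\mathbf h_t)$.

We have $v_\beta(N_t)\le v_t$. If $v_t\le K_j$, apply (14). Otherwise apply (13), noting that $v_t>K_{j+1}$ implies $\gamma_*^2v_\beta(N_t)\le\gamma_*^2/\beta<v_t$. In all cases,
$$
G_t\le v_t+\gamma_*^2v_t\,\mathbb I\{t\in\mathcal T\}+\eta+Cd_t[N_t]^2. \tag{20}
$$

*Step 3: the potential.* Define
$$
\Psi(N)=\frac1L\sum_\ell q_\ell\log(\nu_\ell+\beta),\qquad\bar q_L=\frac1L\sum_\ell q_\ell .
$$
By Lemma 1, $\bar q_L\to\Gamma_P$. The function $\Psi$ is bounded and concave on $\mathcal J$, with gradient $D/L$. At $N=N_t$,
$$
\frac1L\operatorname{tr}\big[D(\mathbf x_t\mathbf x_t^\top-\Delta_t)\big]=G_t,\qquad\frac1L\operatorname{tr}(DN_t)=\bar q_L-\frac\beta L\operatorname{tr}D,\qquad\frac1L\operatorname{tr}D\le q_*v_t .
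$$
Concavity and (18) therefore give
$$
(t+1)\big(\Psi(N_{t+1})-\Psi(N_t)\big)\le G_t+(\lambda+\eta)q_*v_t-\bar q_L .
$$
Divide by $t+1$ and sum. The left side telescopes to $O(1)$. By (19) and (20),
$$
\big(1+\eta\gamma_*^2+(\lambda+\eta)q_*\big)\Sigma\ge\big(\bar q_L-\eta-C'\epsilon_L-o(1)\big)\log n. \tag{21}
$$

*Step 4: return to the misalignment.* For $A\succ0$ and a unit vector $\mathbf u$, we have $\mathbf u^*A^{-1}\mathbf u\ge1/(\mathbf u^*A\mathbf u)$. Since $I-\Pi_t$ has rank below $2P$,
$$
\operatorname{tr}(J_t^{-1}\Pi_t)\ge\frac{\operatorname{tr}[(N_t+\beta_*I)^{-1}\Pi_t]}{t+1}\ge\frac{Lv_t-2P/\beta_*}{t+1}.
$$
Combine this with (21) and Lemma 3. Given $\eta'>0$, choose $\eta$ small, then $L$ large, then $n$ large. We obtain
$$
\mathrm E_x\,e^{-\lambda Q_n(\mathbf M)/2}\le\exp\left[-\frac{\lambda L\log n}2\Big(\frac{\Gamma_P}{1+\lambda q_*}-\eta'\Big)\right] \tag{22}
$$
for all regular schedules simultaneously. The shift of the horizon by $P-1$ is absorbed in $\eta'$. The left side of (22) is continuous in the gains, so (22) holds for every schedule.

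*Step 5: the oracle.* For any list $\mathcal M$, Jensen's inequality gives
$$
\exp\Big(-\frac\lambda2\mathrm E_x\min_{\mathbf M\in\mathcal M}Q_n(\mathbf M)\Big)\le\sum_{\mathbf M\in\mathcal M}\mathrm E_x\,e^{-\lambda Q_n(\mathbf M)/2}.
$$
Using (22) and $|\mathcal M|\le n^{\rho L}$,
$$
R_{L,n}(\rho)\ge\frac{\Gamma_P}{1+\lambda q_*}-\frac{2\rho}\lambda-\eta'.
$$
It remains to choose $\lambda$. If $\rho=0$, take $\lambda$ small. Otherwise let $s=\sqrt{2q_*\rho/\Gamma_P}$. If $s\ge1$, there is nothing to prove. If $s<1$, the choice $\lambda q_*=s/(1-s)$ gives $\Gamma_P(1-s)^2-\eta'$, as claimed. ∎

## VI. Conclusions

For long filters driven by a stationary Gaussian input with positive Lipschitz spectrum, $\Gamma_P$ is the best asymptotic constant for cumulative misalignment that an order-$P$ update can achieve under control of vanishing rate. Within this class, the agreement with least squares found in [2] extends exactly to AR inputs of order below $P$. For every other such input, better tuning cannot remove the gap.

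The bound is specific to the update (1). Recursive least squares, transform-domain filters and iterate averaging [19] are not of this form and are not subject to it. We have not treated finite times, orders that grow with $L$, or exact real-valued MNR feedback at every update.

## Appendix: The extremal problem

*Proof of Lemma 1.* The set $\mathcal H_P$ is nonempty, open and convex, and $F$ is strictly convex on it.

The integrand of $F$ is at least $H/2>0$. A minimizing sequence therefore has bounded means, and hence bounded coefficients. A subsequence converges to some $H$ with $2HS\ge1$. By Fatou's lemma, $\langle H^2S/(2HS-1)\rangle\le\Gamma_P$.

Suppose that the Lipschitz function $2HS-1$ vanished at some $\omega_0$. Near that point, the integrand would be at least a positive constant times $1/|\omega-\omega_0|$, which is not integrable. Thus $H\in\mathcal H_P$, and $H$ is the unique minimizer.

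The derivative of $H^2S/(2HS-1)$ with respect to $H$ is $2\gamma(1-\gamma)$, where $\gamma=HS/(2HS-1)$. So (3) is the first-order condition, and it characterizes the minimizer by convexity.

Finally, maximizing a quadratic shows that for every real $\gamma$,
$$
\frac{\gamma^2}S+2H\gamma(1-\gamma)\le\frac{H^2S}{2HS-1},
$$
with equality at $\gamma=HS/(2HS-1)$. Under (3), the second term on the left has mean zero. This proves the remaining assertions. ∎

*Proof of Theorem 3.* (i) Write $S_r=|1-re^{i\omega}|^2$ and $s=r^P$. Let $h$ be the optimal constant symbol for $S_s$ at order one, and let $\gamma_1$ be its associated function. Consider
$$
H(\omega)=\frac{hS_s(P\omega)}{S_r(\omega)}=h\Big|\sum_{j=0}^{P-1}r^je^{ij\omega}\Big|^2 .
$$
This symbol belongs to $\mathcal H_P$ for $S_r$, and its associated function is $\gamma(\omega)=\gamma_1(P\omega)$. The function $\gamma(1-\gamma)$ has mean zero and period $2\pi/P$, so (3) holds. By Lemma 1, $H$ is optimal.

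The Poisson kernel $(1-r^2)/S_r$ has Fourier coefficients $r^{|j|}$. Hence $\Gamma_\infty(S_r)=1/(1-r^2)$, and every continuous periodic $\phi$ satisfies
$$
(1-r^2)\langle\phi(P\omega)/S_r\rangle=(1-s^2)\langle\phi/S_s\rangle .
$$
Taking $\phi=(hS_s)^2/(2hS_s-1)$ gives
$$
\frac{\Gamma_P(S_r)}{\Gamma_\infty(S_r)}=(1-s^2)\Gamma_1(S_s)=(1-s^2)\min_h\frac h2\Big(1+\Big\langle\frac1{2hS_s-1}\Big\rangle\Big),
$$
where the minimum is over $2h(1-s)^2>1$.

Use $\langle(a-b\cos\omega)^{-1}\rangle=(a^2-b^2)^{-1/2}$ and substitute $u=2h(1-s^2)$. This gives the stated formula, whose value exceeds $\theta/4$. Taking $u=\theta+1$ bounds it above by $(\theta+1)(1+\theta^{-1/2})/4$. Since $\theta\sim2/(P(1-r))$, the asymptotic claim follows.

(ii) The ratio is invariant under scaling of $S$, so assume $1\le S\le\chi$. For the constant symbol $H=(\chi+1)/(2\chi)$, the function $y=HS$ satisfies $|1-1/y|\le(\chi-1)/(\chi+1)$. Therefore
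$$
\frac{H^2S}{2HS-1}=\frac1S\cdot\frac1{1-(1-1/y)^2}\le\frac1S\cdot\frac{(\chi+1)^2}{4\chi},
$$
which proves the upper bound.

For the lower bound, let $\mathcal E$ be a symmetric union of $P$ equally spaced arcs of equal length, covering a fraction $1/(1+\chi^2)$ of the circle. Define
$$
(S_0,\gamma)=\Big(1,\frac{1+\chi}2\Big)\ \text{on }\mathcal E,\qquad(S_0,\gamma)=\Big(\chi,\frac{1+1/\chi}2\Big)\ \text{elsewhere}.
$$
Then $\gamma(1-\gamma)$ has mean zero and period $2\pi/P$, so (3) holds. Direct calculation gives
$$
\langle1/S_0\rangle=\frac{1+\chi}{1+\chi^2},\qquad\langle\gamma^2/S_0\rangle=\frac{(1+\chi)^3}{4\chi(1+\chi^2)} .
$$
Choose even Lipschitz spectra with values in $[1,\chi]$ that converge to $S_0$ almost everywhere. Apply the last assertion of Lemma 1 to each of them with this $\gamma$. By dominated convergence, the lower limit of their ratios is at least $(\chi+1)^2/(4\chi)$. ∎
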